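\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Sparse}{Sparse}

\title{\LARGE \bf Sparsity Preservation in Distributed Control\\ by a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex methods for distributed control optimize over an auxiliary parameter and recover the controller through a matrix inverse, which may destroy the required sparsity. For finite horizon problems, Furieri and Kamgarpour gave linear constraints on the parameter that prevent this. Their proof, like the later proofs of related results known to us, expands the inverse in matrix powers and tracks the sparsity of every term. We prove their theorem in a few lines with no expansion and no induction, by observing that two nested subspaces have the same dimension. The proof applies to any finite real plant matrix, provided that the inverse exists. It also adapts to the known fact that a quadratically invariant subspace of real matrices is preserved by the closed-loop map wherever that map is defined.
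\end{abstract}

\section{Introduction}

In a distributed control system, each actuator must act on a prescribed subset of the measurements. Such restrictions make optimal design hard even for linear systems with quadratic cost \cite{Wit}. One obstacle is that the changes of variables which convexify the centralized problem are nonlinear, so the zeros required of the controller are not easily read off the new variable.

Rotkowitz and Lall \cite{RL} showed that this obstacle disappears under \emph{quadratic invariance} (QI). For other information structures, Rotkowitz and Martins \cite{RM} studied nearby QI patterns. Furieri and Kamgarpour \cite{FK} proposed to impose one sparsity pattern on the new variable and a second on its product with the plant. Their main result \cite[Theorem~1]{FK} states that two inequalities between binary matrices then guarantee an admissible controller. The idea was later developed under the name of sparsity invariance, for static \cite{FZPK1} and dynamic \cite{FZPK2} controllers.

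The proofs that we know of all write an inverse as a combination of matrix powers. In \cite{FK} this is a geometric series that terminates by nilpotency, and the recent work \cite{LJW} treats a closely related sparsity question in the same way. In \cite[Lemma~A1]{FZPK1} the expansion comes from the Cayley--Hamilton theorem, which Lessard and Lall \cite{LL} had used earlier for QI. Each method must then control every power that appears.

This note makes two contributions. First, and mainly, we prove \cite[Theorem~1]{FK} in full without any formula for the inverse. We check the sparsity of one product and compare two dimensions. The comparison is a textbook device, familiar from the proof that a unital algebra of matrices contains the inverses of its invertible elements. We claim only its application to this problem. Second, we use the same count to shorten the proof of the forward direction of the QI theorem for real matrices, and we observe that the optimized subspaces of \cite{FK} are themselves QI.

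Section~\ref{se:setup} recalls the setting. Section~\ref{se:proof} gives the proof and compares it with earlier ones. Section~\ref{se:QI} treats QI, and Section~\ref{se:example} works out an example. The main proof does not depend on these last two sections.

\emph{Notation:} We write $X(i,j)$ for an entry of a matrix $X$ and $I$ for an identity matrix. For a binary matrix $T$, the subspace $\Sparse(T)$ consists of the real matrices of the same size that vanish wherever $T$ does. Binary matrices are compared entrywise and multiplied in Boolean arithmetic. Thus $YT\leq T$ means exactly that, for all $i,j,k$,
\begin{equation}
\label{eq:YT}
Y(i,k)=T(k,j)=1 \quad\Longrightarrow\quad T(i,j)=1\,.
\end{equation}

\section{Problem Formulation}
\label{se:setup}

The setting of \cite{FK} is the system
\[
x_{k+1}=Ax_k+Bu_k+Dw_k\,,\qquad y_k=Cx_k+Hw_k\,,
\]
with input $u_k\in\mathbb{R}^m$, output $y_k\in\mathbb{R}^p$, disturbance $w_k$ and known initial state $x_0$. Stacking the signals over times $0,\dots,N$ gives $\mathbf{y}=\mathbf{CA}x_0+\mathbf{CBu}+\mathbf{Pw}$, with matrices listed in the Appendix. One seeks a policy $\mathbf{u}=\mathbf{Ly}+\mathbf{g}$ with $\mathbf{L}\in\Sparse(\mathbf{S})$. The binary matrix $\mathbf{S}$ records which measurements each input may use, and causality makes it block lower triangular.

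Take a cost that is convex in the disturbance-free trajectory, and polytopic state and input constraints that must hold for all admissible disturbances. Apart from the sparsity requirement, the design problem is convex in the disturbance feedback parameters $(\mathbf{Q},\mathbf{v})$ of $\mathbf{u}=\mathbf{QPw}+\mathbf{v}$. The gain is recovered as $\mathbf{L}=\mathbf{Q}(I+\mathbf{CBQ})^{-1}=h(-\mathbf{Q},\mathbf{CB})$, where
\[
h(Q,G)=-Q(I-GQ)^{-1}
\]
is the closed-loop map. For every $\mathbf{Q}\in\Sparse(\mathbf{S})$ the matrix $I-\mathbf{CBQ}$ is lower triangular with unit diagonal, so $h(\mathbf{Q},\mathbf{CB})$ is defined.

\begin{definition}[\cite{FK}]
A subspace $\mathcal{R}$ is \emph{sparsity preserving} if $h(\mathcal{R},\mathbf{CB})\subseteq\Sparse(\mathbf{S})$.
\end{definition}

For such a subspace, adding the constraint $\mathbf{Q}\in\mathcal{R}$ gives a convex program whose feasible points all yield admissible controllers. Its value is therefore an upper bound on the optimal distributed cost.

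\section{Solution Approach}
\label{se:proof}

Rather than compute $(I-GQ)^{-1}$, we consider all matrices $Z$ for which $QZ$ has the desired zeros, and show that the inverse is one of them. The constraints on $Q$ are the following.

\begin{definition}[\cite{FK}]
Let $G\in\mathbb{R}^{b\times a}$, $T\in\{0,1\}^{a\times b}$ and $Y\in\{0,1\}^{a\times a}$. The associated \emph{generalized sparsity subspace} (GSS) is
\[
\mathcal{R}_G(T,Y)=\{Q\in\Sparse(T):\ QG\in\Sparse(Y)\}\,.
\]
\end{definition}

The last sentence of the next statement is \cite[Theorem~1]{FK}.

\begin{theorem}
\label{th:main}
Let $G\in\mathbb{R}^{b\times a}$ and $YT\leq T$. If $Q\in\mathcal{R}_G(T,Y)$ and $I-GQ$ is invertible, then $h(Q,G)\in\Sparse(T)$. In particular, in the setting of Section~\ref{se:setup}, the subspace $\mathcal{R}_{\mathbf{CB}}(\mathbf{T},\mathbf{Y})$ is sparsity preserving whenever $\mathbf{T}\leq\mathbf{S}$ and $\mathbf{YT}\leq\mathbf{T}$.
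\end{theorem}

\begin{proof}
The subspace $\mathcal{Z}=\{Z\in\mathbb{R}^{b\times b}:\ QZ\in\Sparse(T)\}$ contains $I$. If $Z\in\mathcal{Z}$ then $GQZ\in\mathcal{Z}$, because a nonzero $(i,j)$ entry of $(QG)(QZ)$ requires $Y(i,k)=T(k,j)=1$ for some $k$, and then $T(i,j)=1$ by \eqref{eq:YT}. Hence
\begin{equation}
\label{eq:count}
(I-GQ)\,\mathcal{Z}\subseteq\mathcal{Z}\,.
\end{equation}
Since $I-GQ$ is invertible, the two sides have the same dimension, so they are equal. Thus $(I-GQ)Z=I$ for some $Z\in\mathcal{Z}$, and $h(Q,G)=-QZ\in\Sparse(T)$.

The last assertion follows because $\Sparse(\mathbf{T})\subseteq\Sparse(\mathbf{S})$, on which $h(\cdot,\mathbf{CB})$ is defined.
\end{proof}

\subsection{Comparison with earlier proofs}

The argument of \cite{FK} has five ingredients:
\begin{enumerate}
\item the identity $Q(I+GQ)^{-1}=(I+QG)^{-1}Q$;
\item nilpotency of $QG$, which comes from causality;
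\item the resulting expansion of the controller in the terms $(QG)^iQ$;
\item an induction showing that $Y^iT\leq T$ for all $i$ \cite[Lemma~2]{FK};
\item the rule for the sparsity of a product \cite[Lemma~1]{FK}, applied repeatedly to each term.
\end{enumerate}
Our proof keeps one instance of the fifth, verified in its second sentence. The comparison of dimensions in \eqref{eq:count} replaces the other four. One can shorten the original proof by running the induction directly on the terms $(QG)^iQ$, but that version still needs nilpotency, the expansion and the induction.

The Cayley--Hamilton method \cite{LL,FZPK1} also dispenses with nilpotency. Indeed, the statement for arbitrary $G$ can be deduced from \cite[Lemma~A1]{FZPK1}, so we do not claim that generality as new. That method keeps the expansion and the analysis of its terms, and it adds the Cayley--Hamilton theorem. The proof above needs only two facts about dimension: an injective linear map preserves it, and a proper subspace of a finite-dimensional space has smaller dimension.

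\section{Connection with Quadratic Invariance}
\label{se:QI}

\begin{definition}[\cite{RL}]
A subspace $\mathcal{K}\subseteq\mathbb{R}^{a\times b}$ is \emph{QI} with respect to $G\in\mathbb{R}^{b\times a}$ when $K\in\mathcal{K}$ implies $KGK\in\mathcal{K}$.
\end{definition}

The next result is known; it is the main step in the forward direction of \cite[Theorem~4]{LL}. The proofs given there apply a polarization identity inductively to all the terms $Q(GQ)^i$, and conclude by analytic continuation or by Cayley--Hamilton. We borrow that identity and use it once.

\begin{proposition}
\label{pr:QI}
Let the subspace $\mathcal{K}\subseteq\mathbb{R}^{a\times b}$ be QI with respect to $G$. If $Q\in\mathcal{K}$ and $I-GQ$ is invertible, then $h(Q,G)\in\mathcal{K}$.
\end{proposition}

\begin{proof}
The subspace $\mathcal{Z}=\{Z\in\mathbb{R}^{b\times b}:\ QZ\in\mathcal{K},\ ZGQ=GQZ\}$ contains $I$. Take $Z\in\mathcal{Z}$ and put $X=QZ\in\mathcal{K}$. Then $XGQ=QGX=Q(GQZ)$, so
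\[
2\,Q(GQZ)=(Q+X)G(Q+X)-QGQ-XGX\in\mathcal{K}\,.
\]
Also $GQZ$ commutes with $GQ$, so $GQZ\in\mathcal{Z}$. Hence \eqref{eq:count} holds, with equality by dimension. It follows that $(I-GQ)^{-1}\in\mathcal{Z}$, and so $h(Q,G)\in\mathcal{K}$.
\end{proof}

This applies to the subspaces recommended in \cite{FK}. By \eqref{eq:YT}, the condition $YT\leq T$ allows $Y(i,k)=1$ exactly when row $k$ of $T$ is entrywise at most row $i$. The largest admissible $Y$ has a one in every such position. It is the matrix $Y^{T}_{\max}$ of \cite[Proposition~1]{FK}. Comparison of rows is transitive, so this choice also satisfies $YY\leq Y$.

\begin{proposition}
\label{pr:GSS}
Let $YT\leq T$ and $YY\leq Y$, as is the case for $Y=Y^{T}_{\max}$. Then $\mathcal{R}=\mathcal{R}_G(T,Y)$ is QI with respect to $G$. If moreover $I-GQ$ is invertible for all $Q\in\mathcal{R}$, then $h(\mathcal{R},G)=\mathcal{R}$.
\end{proposition}

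\begin{proof}
Let $Q\in\mathcal{R}$. A nonzero $(i,j)$ entry of $(QG)Q$ requires $Y(i,k)=T(k,j)=1$ for some $k$, and hence $T(i,j)=1$. A nonzero $(i,j)$ entry of $(QGQ)G=(QG)(QG)$ requires $Y(i,k)=Y(k,j)=1$ for some $k$, and hence $Y(i,j)=1$. So $QGQ\in\mathcal{R}$.

Under the invertibility assumption, Proposition~\ref{pr:QI} gives $L=h(Q,G)\in\mathcal{R}$. Since $I-GL=(I-GQ)^{-1}$, we also have $Q=h(L,G)\in h(\mathcal{R},G)$.
\end{proof}

Consequently, for $\mathbf{T}\leq\mathbf{S}$, the gains $\mathbf{L}$ generated by $\mathcal{R}_{\mathbf{CB}}(\mathbf{T},\mathbf{Y}^{\mathbf{T}}_{\max})$ form that same subspace. This is consistent with the improvement over \cite{RM} reported in \cite{FK}. The comparison there is with QI subspaces of the form $\Sparse(T)$, and a GSS need not have that form.

\section{Application to a Two-Input Example}
\label{se:example}

Let
\[
T=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\quad
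G=\begin{bmatrix}1&1\\0&1\\0&1\end{bmatrix},\quad
Q=\begin{bmatrix}q_1&q_2&0\\0&0&q_3\end{bmatrix},\quad\text{so that}\quad
QG=\begin{bmatrix}q_1&q_1+q_2\\0&q_3\end{bmatrix}.
\]
The subspace $\Sparse(T)$ is not QI, since $(QGQ)(1,3)=(q_1+q_2)q_3$. The rows of $T$ are incomparable, so $Y^{T}_{\max}=I$. The corresponding GSS is given by $q_2=-q_1$, which is not a sparsity constraint. On this subspace, for $q_1\neq1$ and $q_3\neq1$,
\[
h(Q,G)=\begin{bmatrix}\frac{q_1}{q_1-1}&-\frac{q_1}{q_1-1}&0\\[3pt]0&0&\frac{q_3}{q_3-1}\end{bmatrix}.
\]
This matrix lies in $\Sparse(T)$, as Theorem~\ref{th:main} asserts, and in the GSS itself, as Propositions~\ref{pr:QI} and~\ref{pr:GSS} imply. These conclusions include the range $|q_1|>1$, where the series $\sum_i(QG)^iQ$ diverges.

\section{Conclusions}

The sparsity preservation theorem of Furieri and Kamgarpour follows from one entrywise check and one comparison of dimensions. Causality is needed only to ensure that the closed-loop map is defined. The same count handles QI subspaces of real matrices, which include the optimized generalized sparsity subspaces. The method depends on finite dimension, and it does not replace the analytic arguments of \cite{RL} for operators on infinite-dimensional signal spaces.

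\section*{Appendix: Mathematical Notation}

Blocks are indexed by the times $k,j\in\{0,\dots,N\}$. Block $k$ of $\mathbf{CA}$ is $CA^k$, and
\[
[\mathbf{CB}]_{k,j}=\begin{cases}CA^{k-j-1}B& k>j\,,\\ 0& k\leq j\,,\end{cases}
\qquad
[\mathbf{P}]_{k,j}=\begin{cases}CA^{k-j-1}D& k>j\,,\\ H& k=j\,,\\ 0& k<j\,.\end{cases}
\]
The matrices $\mathbf{S}$, $\mathbf{L}$ and $\mathbf{Q}$ have $m\times p$ blocks, which vanish for $j>k$. Following \cite{FK}, we set $u_N=0$ and $w_N=0$ and take the last block row of these three matrices to be zero. Block $(k,j)$ of $\mathbf{CBQ}$ is $\sum_{j\leq l<k}[\mathbf{CB}]_{k,l}[\mathbf{Q}]_{l,j}$, which vanishes for $k\leq j$. This gives the triangular form of $I-\mathbf{CBQ}$ stated in Section~\ref{se:setup}.

\end{document}
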